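\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Qrob}{\mathsf{Q}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\EP}{\mathsf{E}^{\mathsf{P}}}
\newcommand{\EQ}{\mathsf{E}^{\mathsf{Q}}}
\newcommand{\ARL}{\mathsf{ARL}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{When Is a Single Threshold Exactly Optimal?\\ Converse Theorems for Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CUSUM and Shiryaev rules compare a statistic with a single threshold, and both are exactly optimal when the likelihood ratios of the observations are independent and identically distributed. Converse theorems are proved here, for mutually absolutely continuous pre- and post-change laws. For independent and periodically identically distributed (i.p.i.d.) processes, CUSUM is shown to be optimal under Lorden's criterion for every threshold and every starting phase if and only if the likelihood ratios are identically distributed. The converse is extended to nonperiodic independent data in which no likelihood ratio is bounded away from zero, and to dependent data under nondegeneracy and connectivity conditions. For i.p.i.d.\ processes, identically distributed likelihood ratios are also necessary and sufficient for a single threshold to be Bayes optimal, from every phase and belief, for all geometric priors, penalties and discount factors. Without discounting, for discrete observations and all but countably many priors, exactly one other case occurs, in which the posterior probability can never decrease. Finally, for periodic Gaussian mean shifts whose standardized sizes are nonzero and not all equal, CUSUM is optimal at no more than finitely many false alarm levels, and the same holds for the Shiryaev rule under each geometric prior. These results confirm the conjectures of Banerjee, Gurram and Whipps that single-threshold rules can be suboptimal, and disprove their conjecture that in the Bayesian problem this requires a high probability of false alarm.
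\end{abstract}

\section{Introduction}

A quickest change detection procedure watches a stream of data and must signal soon after the law of the stream changes, while rarely signaling too early. Two exact optimality theorems anchor the subject. Both concern observations that are independent and identically distributed (i.i.d.) on either side of the change. Shiryaev \cite{shiryaev} proved that, for a geometric prior, it is optimal to compare the posterior probability of a change with one fixed threshold. Moustakides \cite{mous86} proved that it is optimal in the minimax sense of Lorden \cite{lorden} to compare Page's cumulative sum (CUSUM) statistic \cite{page} with one fixed threshold. He later showed that it suffices for the likelihood ratios to have the same conditional law given any past, even if the observations are dependent \cite{mous98}. For general non-i.i.d.\ models, the optimality theory of these two rules is asymptotic \cite{lai,tv}.

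Banerjee, Gurram and Whipps \cite{bgw} introduced a minimal departure from the i.i.d.\ model, the independent and periodically identically distributed (i.p.i.d.) process. They showed that the Bayes rule uses a periodic sequence of thresholds and that a single threshold is asymptotically optimal. With time-varying penalties, their computations showed a single threshold to be strictly worse. With Shiryaev's own criterion they found no such example. They conjectured that one exists, that it must involve a high probability of false alarm, and that CUSUM likewise fails to be optimal at some false alarm rates. The last question is raised again in \cite{bgw-minimax}.

Behind these conjectures lies a more basic question. Are i.i.d.\ likelihood ratios only a convenience in the proofs of Shiryaev and Moustakides, or are they necessary for the conclusions? We prove the following, assuming throughout that the pre- and post-change laws of each observation are mutually absolutely continuous.
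\begin{enumerate}[leftmargin=*]
\item \emph{A converse to Moustakides' theorem.} For an i.p.i.d.\ process, CUSUM is Lorden optimal for all thresholds and starting phases only if the likelihood ratios are identically distributed. No moment, smoothness or further support condition is used. The converse also holds for arbitrary independent data and a single starting time if every likelihood ratio has essential infimum zero, and for dependent data under nondegeneracy and connectivity conditions (Theorem~\ref{thm:cusum}).
\item \emph{A converse to Shiryaev's theorem.} For an i.p.i.d.\ process, a single threshold is Bayes optimal from every phase and belief, for all geometric priors, penalties and discount factors, only if the likelihood ratios are identically distributed (Theorem~\ref{thm:bayes}). For discrete data we classify the models completely without discounting and with one fixed prior, outside a countable set of priors (Theorem~\ref{thm:discrete}).
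\item \emph{Finitely many optimal levels.} For periodic Gaussian mean shifts whose standardized sizes are nonzero and not all equal, each rule is strictly suboptimal for its classical criterion at all but finitely many nontrivial false alarm levels (Theorems~\ref{thm:gaussB} and~\ref{thm:gaussM}). In particular, both fail whenever false alarms are sufficiently rare.
\end{enumerate}
The general Bayesian converse uses discounting. We do not prove an undiscounted version for arbitrary laws.

Besides \cite{bgw,bgw-minimax,mous98}, the closest earlier works are those of Yakir \cite{yakir}, whose Bayes rule for Markov chains has a state-dependent threshold, and of Han, Tsung and Xian \cite{htx}, who show that constant control limits lose their optimality on a finite horizon. These works derive a rule from a model, whereas we recover the model from the optimality of a rule.

Several of our tools have precedents. The equalizer property of CUSUM is an ingredient of the sufficiency proofs in \cite{mous86,ritov}; here it is shown to be necessary. Describing a threshold through the time of return to it is standard for Gittins indices and one-sided stopping problems \cite{gittins,ci}. Words and their fixed points are used to study threshold policies in \cite{ds}. Recovering a step distribution from one-sided information is the theme of \cite{kwasnicki}.

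Section~\ref{sec:model} gives the model and the two formulations. Section~\ref{sec:cusum} treats CUSUM, Section~\ref{sec:bayes} the Shiryaev rule, and Section~\ref{sec:gauss} the Gaussian case.

\section{Mathematical Model}\label{sec:model}

Let $\mathbb{X}$ be a measurable space of states. When the state is $x$, the next observation has density $f_x$ before the change and $g_x$ after it. The state is then updated by a measurable map, $X_k=\Psi(X_{k-1},Y_k)$. Taking the state to be the whole past allows arbitrary dependence. We assume that the densities are jointly measurable and that $f_x$ and $g_x$ are positive on the same set. A state is \emph{informative} if $f_x$ and $g_x$ define different laws. We assume that at least one state is informative.

Write $\Prob_x$ for the law of the data started from $X_0=x$ when no change occurs, and $\Qrob_x$ for the law when all observations are post-change. The corresponding expectations are $\EP_x$ and $\EQ_x$. Put
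\[
L_k=\frac{g_{X_{k-1}}(Y_k)}{f_{X_{k-1}}(Y_k)},\qquad \Lambda_k=L_1\cdots L_k,\qquad \Lambda_0=1.
\]
Randomization is allowed: the $\sigma$-algebra $\cF_k$ contains the first $k$ observations and any independent auxiliary variables drawn at times $1,\dots,k$. On $\cF_k$ we have $d\Qrob_x=\Lambda_k\,d\Prob_x$.

\begin{definition}
The model is \emph{homogeneous} if the law of $L_1$ under $\Prob_x$, or equivalently under $\Qrob_x$, does not depend on $x$.
\end{definition}

In a homogeneous model the $L_k$ are i.i.d.\ under both measures.

For independent observations with densities $f_j,g_j$, $j\ge1$, we take the state to be the number $n$ of observations already gone by. Let $\mu_j$ be the law of $g_j(Y)/f_j(Y)$ when $Y\sim f_j$. Then $L_k$ has law $\mu_{n+k}$ under $\Prob_n$, and homogeneity means that all the $\mu_j$ are equal. The process is \emph{i.p.i.d.} \cite{bgw} if $f_{j+T}=f_j$ and $g_{j+T}=g_j$ for all $j$. The state is then taken modulo $T$ and called the \emph{phase}.

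\subsection{Minimax Formulation}

For a stopping time $\tau\ge1$, the average run length and Lorden's delay are
\begin{align*}
\ARL_x(\tau)&=\EP_x[\tau],\\
J_x(\tau)&=\sup_{k\ge0}\,\esssup\,\EQ_x[(\tau-k)^+\mid\cF_k].
\end{align*}
We call $\EQ_x[(\tau-k)^+\mid\cF_k]$ the \emph{conditional delay at time $k$}. Lorden's problem at level $\gamma$ is to minimize $J_x(\tau)$ subject to $\ARL_x(\tau)\ge\gamma$. A rule $\tau$ is \emph{Lorden optimal from $x$} if $\ARL_x(\tau)<\infty$ and $\tau$ solves this problem for $\gamma=\ARL_x(\tau)$. Comparison with a deterministic rule shows that $J_x(\tau)$ is then finite.

The CUSUM rule with threshold $h>0$ is
\[
\tau_h=\inf\{k\ge1:S_k\ge h\},\quad S_k=\max(S_{k-1},1)L_k,
\]
with $S_0=1$. A time $k<\tau_h$ with $S_k\le1$ is a \emph{reset}. After a reset, the rule behaves as $\tau_h$ started from $X_k$. The \emph{delay curve} of a state $x$ is
\[
d(x,h)=\EQ_x[\tau_h],\qquad h>0.
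\]

\subsection{Bayesian Formulation}

Here the process is i.p.i.d.\ and the change point $\nu$ is geometric with parameter $\rho\in(0,1)$. Put $\beta=1-\rho$. Shiryaev's problem, started at phase $0$, is
\begin{equation}\label{eq:constrained}
\min_\tau\ \Expect[(\tau-\nu)^+]\quad\text{subject to}\quad \Pr(\tau<\nu)\le\alpha .
\end{equation}
It is trivial for $\alpha\ge\beta$, where $\tau=1$ has no delay.

Let $p_k$ be the posterior probability that the change has occurred by time $k$. For a penalty $\lambda_f>0$ and a discount factor $\delta\in(0,1]$, the relaxed problem is
\begin{equation}\label{eq:relaxed}
\min_{\tau\ge0}\ \Expect\Big[\sum_{k<\tau}\delta^kp_k+\lambda_f\,\delta^\tau(1-p_\tau)\Big],
\end{equation}
where the last term is zero on $\{\tau=\infty\}$. It may be started from any phase and any belief $p_0\in[0,1)$. This is a periodic Markov decision problem of the kind solved in \cite[Sec.~III]{bgw}. For $\delta=1$ and $p_0=0$, its cost is the Lagrangian of \eqref{eq:constrained}.

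\begin{definition}
The model has the \emph{single-threshold property at $(\rho,\delta)$} if, for every $\lambda_f>0$, there is one threshold for $p_k$ that is optimal in \eqref{eq:relaxed} from every phase and every initial belief.
\end{definition}

\section{A Converse for the CUSUM Rule}\label{sec:cusum}

The argument has two steps. We first show that optimality forces the delay curves of different states to coincide. We then show that coinciding delay curves force homogeneity.

The first lemma says that unused room in the delay constraint can always be spent.

\begin{lemma}\label{lem:slack}
Fix a starting state $x$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\tau$ is Lorden optimal and $J_x(\sigma)\le J_x(\tau)$, then $\ARL_x(\sigma)\le\ARL_x(\tau)$.
\item If $\ARL_x(\tau)<\infty$, $J_x(\tau)\le D<\infty$ and $\EQ_x[\tau]<D$, then there is a stopping time $\sigma\in\{\tau,\tau+1\}$ with $J_x(\sigma)\le D$ and $\ARL_x(\sigma)>\ARL_x(\tau)$.
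\item If $\tau$ is Lorden optimal, then $J_x(\tau)=\EQ_x[\tau]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\begin{lemma}\label{lem:equalizer}
Fix $h>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $\tau_h$ be Lorden optimal from every state. Assume that $h>1$ or that every state is informative. Then, for every $x$,
\[
d(X_1,h)=d(x,h)\quad\Prob_x\text{-a.s. on }\{L_1\le1,\ L_1<h\}.
\]
\item Let the observations be independent with $\essinf L_k=0$ for all $k$, and let $\tau_h$ be Lorden optimal from time $0$. Then $d(n,h)=d(0,h)$ for all $n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

The second step is an inverse problem. It needs no restriction on the dependence between observations.

\begin{theorem}\label{thm:inverse}
If, for every $h>0$, the delay $d(x,h)$ is finite and does not depend on $x$, then the model is homogeneous.
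\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Lemma~\ref{lem:equalizer}(i) compares states joined by a reset. For dependent data, we need such transitions to join all states.

\begin{definition}
The model is \emph{connected} if the following holds for each $c>0$. Any measurable $\phi:\mathbb{X}\to\mathbb{R}$ that satisfies $\phi(X_1)=\phi(x)$ $\Prob_x$-a.s.\ on $\{L_1<c\}$, for every $x$, is constant.
\end{definition}

We can now state the converse.

\begin{theorem}\label{thm:cusum}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For an i.p.i.d.\ process, $\tau_h$ is Lorden optimal from every phase for every $h>0$ if and only if $\mu_1=\cdots=\mu_T$.
\item For independent observations with $\essinf L_k=0$ for all $k$, $\tau_h$ is Lorden optimal from time $0$ for every $h>0$ if and only if all the $\mu_j$ are equal.
\item For a connected model in which every state is informative, $\tau_h$ is Lorden optimal from every state for every $h>0$ if and only if the model is homogeneous.
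\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The ``if'' statements are Moustakides' theorem \cite{mous86,mous98}; see also \cite[Ch.~6]{ph}. The converses are proved in the appendix.
\end{IEEEproof}

As an example for (c), let the coefficient of a Gaussian autoregression increase from $a_0$ to $a_1$. The state $x\ne0$ is the last observation, $f_x=\mathcal{N}(a_0x,1)$ and $g_x=\mathcal{N}(a_1x,1)$. The event $\{L_1<c\}$ says that $Y_1$ lies in a left half-line if $x>0$, and in a right half-line if $x<0$. An invariant $\phi$ is therefore constant on each half-axis, and the two constants agree. The model is connected but not homogeneous, so CUSUM fails to be optimal for some threshold and initial value.

\section{A Converse for the Shiryaev Rule}\label{sec:bayes}

In this section the process is i.p.i.d. We work with the scaled odds $r_k=p_k/(\rho(1-p_k))$, which obey
\begin{equation}\label{eq:rec}
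r_k=(1+r_{k-1})L_k/\beta .
\end{equation}
Put $z=\delta\beta$ and $\lambda=\lambda_f(1-z)/\rho$. With $r_0=r$, define
\[
H_n(r,\lambda)=\inf_{\tau\ge1}\ \EP_n\Big[\sum_{k<\tau}z^k(r_k-\lambda)\Big].
\]
With $r_0=b$, define the return time $N_b=\inf\{k\ge1:r_k\ge b\}$ and
\begin{align}
A_n(b)&=\sum_{k\ge0}z^k\,\EP_n[b-r_k;\,N_b>k],\label{eq:A}\\
B_n(b)&=\sum_{k\ge0}z^k\,\Prob_n(N_b>k).\label{eq:B}
\end{align}
The next lemma puts the periodic solution of \cite{bgw} in the form that we need.

\begin{lemma}\label{lem:threshold}
For each phase $n$, there is a continuous increasing bijection $b_n$ of $(0,\infty)$, with $\lambda\le b_n(\lambda)\le\lambda/(1-z)$, such that $H_n(r,\lambda)$ has the sign of $r-b_n(\lambda)$. In \eqref{eq:relaxed} at phase $n$, only stopping is optimal if $r>b_n(\lambda)$, and only continuing is optimal if $r<b_n(\lambda)$. The rule $\inf\{k\ge0:r_k\ge b_{n+k}(\lambda)\}$ is optimal. If $b_n(\lambda)=b$ for all $n$, then
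\begin{equation}\label{eq:index}
A_n(b)/B_n(b)=b-\lambda\quad\text{for all }n.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Thus the single-threshold property holds exactly when the functions $b_n$ coincide. In that case $A_n(b)/B_n(b)$ does not depend on $n$, for any $b>0$.

\begin{theorem}\label{thm:bayes}
For an i.p.i.d.\ process, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\mu_1=\cdots=\mu_T$.
\item The single-threshold property holds at every $(\rho,\delta)$.
\item For every $\rho\in(0,1)$, the single-threshold property holds at $(\rho,\delta)$ for infinitely many $\delta\in(0,1]$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

The discount factors in (iii) may all be arbitrarily close to one. A single prior, however, is not enough. If $L_k\ge\beta$ almost surely in every phase, then $r_k$ increases by \eqref{eq:rec}. Stopping when $r_k\ge\lambda$ then minimizes $\sum_{k<\tau}z^k(r_k-\lambda)$ on every path, whether or not the $\mu_j$ agree. For discrete data and a generic prior, this monotone case is the only exception, and no discounting is needed to see it.

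\begin{theorem}\label{thm:discrete}
Let the process be i.p.i.d.\ with $\mu_1,\dots,\mu_T$ concentrated on a countable set. For all but countably many $\rho\in(0,1)$, the single-threshold property holds at $(\rho,1)$ if and only if at least one of the following holds:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\mu_1=\cdots=\mu_T$;
\item every $\mu_j$ is concentrated on $[1-\rho,\infty)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

For example, take Poisson counts whose rate in slot $j$ rises from $m_j>0$ to $m_j'>m_j$, as in the traffic application of \cite{bgw-minimax}. The smallest value of the likelihood ratio is $e^{-(m_j'-m_j)}$. For all but countably many $\rho$, the undiscounted single-threshold property therefore holds exactly when the pair $(m_j,m_j')$ does not depend on $j$, or when
\[
\max_j\,(m_j'-m_j)\le|\log(1-\rho)|.
\]

\section{Gaussian Mean Shifts}\label{sec:gauss}

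The converses above show that a single threshold fails somewhere. For the Gaussian family used in the numerical studies of \cite{bgw,bgw-minimax}, it fails at all but finitely many levels. In this section
\begin{equation}\label{eq:gauss}
\begin{gathered}
f_j=\mathcal{N}(0,1),\quad g_j=\mathcal{N}(\theta_j,1),\quad \theta_{j+T}=\theta_j,\\
|\theta_1|,\dots,|\theta_T|\ \text{positive and not all equal}.
\end{gathered}
\end{equation}
Periodic baseline means and variances reduce to this case by standardization. There is no discounting, and optimality refers only to a start at time $0$.

Large thresholds are governed by the ladder time
\[
\zeta_\beta=\inf\{k\ge1:\Lambda_k\ge\beta^k\},\qquad 0<\beta\le1.
\]
The key fact is that one phase receives information no later than another at every horizon. It can therefore imitate the other phase and have information left over.

\begin{lemma}\label{lem:imitate}
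Under \eqref{eq:gauss} there are phases $m$ and $n$ with the following property. For every $\beta\in(0,1]$ there is a stopping time $\sigma$ whose laws under $\Prob_n$ and $\Qrob_n$ are those of $\zeta_\beta$ under $\Prob_m$ and $\Qrob_m$, respectively, and such that
\[
\Prob_n(\sigma=1,\ L_1<\eta)>0\quad\text{for all }\eta>0.
\]
\end{lemma}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:gaussB}
Assume \eqref{eq:gauss} and fix $\rho\in(0,1)$. There are at most finitely many $\alpha\in(0,1-\rho)$ for which a single threshold on $p_k$ solves Shiryaev's problem \eqref{eq:constrained}.
\end{theorem}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:gaussM}
Assume \eqref{eq:gauss}. There are at most finitely many $\gamma>1$ for which some CUSUM rule $\tau_h$ solves Lorden's problem from time $0$.
\end{theorem}
\begin{IEEEproof}
See the appendix.
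\end{IEEEproof}

Theorem~\ref{thm:gaussB} covers $(\theta_1,\theta_2)=(2,1)$, the model for which the computations in \cite[Sec.~IV-D]{bgw} showed no gap under constant penalties. In that model a single threshold is strictly suboptimal for every sufficiently small $\alpha$. This is consistent with the first-order asymptotic optimality proved in \cite{bgw}, which only requires the gap to be $o(|\log\alpha|)$.

\section{Conclusion}

Within the i.p.i.d.\ class, identically distributed likelihood ratios are necessary as well as sufficient for CUSUM to be optimal at all thresholds and phases. The same is true of the Shiryaev rule when all geometric priors, penalties, initial conditions and discount factors are considered. In the Gaussian model \eqref{eq:gauss}, neither rule is exactly optimal once false alarms are rare enough.

Two questions remain open. One is whether Theorem~\ref{thm:cusum}(a) holds for arbitrary laws when optimality is assumed from a single phase. The other is whether Theorem~\ref{thm:bayes} holds for arbitrary laws when only $\delta=1$ is used.

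\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:slack}]
(i) Suppose $\ARL_x(\sigma)>\ARL_x(\tau)$. Then $\sigma>1$ with positive probability, so $J_x(\sigma)>1$. Let $\sigma'$ follow $\sigma$, but also stop at each time with probability $\epsilon$, independently. On $\{\sigma'>k\}$, its conditional delay is
\[
\sum_{j\ge0}(1-\epsilon)^j\,\Qrob_x(\sigma>k+j\mid\cF_k).
\]
This is at most $1+(1-\epsilon)(J_x(\sigma)-1)$, so $J_x(\sigma')<J_x(\tau)$. By monotone convergence, $\ARL_x(\sigma')>\ARL_x(\tau)$ for small $\epsilon$. This contradicts optimality. The same construction shows that a solution of Lorden's problem at a level $\gamma>1$ has average run length exactly $\gamma$.

(ii) Let $M_k$ be the conditional delay of $\tau$ at time $k$. On $\{\tau\ge j\}$ we have $\EQ_x[M_j\mid\cF_{j-1}]=M_{j-1}-1$, so the event $\{M_j\le M_{j-1}-1\}$ has positive conditional probability. Fix an integer $l>M_0$. By induction,
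\[
E=\{M_j\le M_{j-1}-1\text{ for }1\le j\le l\wedge\tau\}
\]
has positive probability under $\Qrob_x$, and hence under $\Prob_x$. Since $M_j\ge0$, on $E$ we have $\tau<l$ and $M_j\le M_0$ for all $j\le\tau$.

Let $\sigma$ take one extra observation on $E$ with probability $\epsilon=\min(1,D-M_0)$, and equal $\tau$ otherwise. On $\{\tau>k\}$ its conditional delay is $M_k+\epsilon\,\Qrob_x(E\mid\cF_k)$, and the second term vanishes unless $M_k\le M_0$. On $\{\tau\le k\}$ it is at most $1$. So $J_x(\sigma)\le D$, while the run length has grown by $\epsilon\,\Prob_x(E)>0$.

(iii) Combine (i) with (ii) for $D=J_x(\tau)$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:equalizer}]
(i) Write $\tau=\tau_h$. By Lemma~\ref{lem:slack}(iii), $J_y(\tau)=d(y,h)$ for every $y$. Put $D=d(x,h)$. On $R=\{L_1\le1,L_1<h\}$, time $1$ is a reset, so $d(X_1,h)\le D$ almost surely on $R$.

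Consider a state $y$ with $d:=d(y,h)<D$, and put $a=\ARL_y(\tau)$. Since $\tau$ is finite under both measures,
\[
\EP_y[\tau\Lambda_\tau]=d,\qquad \Lambda_{\tau\wedge k}=\EP_y[\Lambda_\tau\mid\cF_k].
\]
We claim that $E=\{\Lambda_\tau<d/a\}$ has positive probability. Otherwise $\tau(\Lambda_\tau-d/a)$ is nonnegative with mean zero. Then $\Lambda_\tau$ is constant, so $L_k=1$ for all $k\le\tau$. This is impossible if $y$ is informative. It is also impossible if $h>1$, because $S_\tau\ge h$. Hence $\Prob_y(E)>0$ and $\Qrob_y(E)<(d/a)\Prob_y(E)$.

Let $\sigma_y$ extend $\tau$ by one observation on $E$ with probability $\epsilon=\min(1,D-d)$. Then $J_y(\sigma_y)\le d+\epsilon\le D$. Its means under $\Qrob_y$ and $\Prob_y$ are
\[
d'=d+\epsilon\,\Qrob_y(E),\qquad a'=a+\epsilon\,\Prob_y(E),
\]
and $a'd/d'>a$. All these quantities are measurable in $y$.

Now start from $x$ and modify $\tau$ on $R\cap\{d(X_1,h)<D\}$. With $y=X_1$, continue with $\sigma_y$ with probability $d/d'$, and otherwise stop at time $1$. The conditional delay at time $0$ is unchanged, and all later ones are at most $D$. If the modified event had positive probability, the run length would increase, contrary to Lemma~\ref{lem:slack}(i).

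(ii) Put $D=J_0(\tau_h)=d(0,h)$ and $c=\min(1,h)$. The event $\{L_1,\dots,L_n<c\}$ has positive probability and makes time $n$ a reset. So $J_n(\tau_h)\le D$ and $a:=\ARL_n(\tau_h)<\infty$.

Suppose $d:=d(n,h)<D$ for some $n\ge1$. Lemma~\ref{lem:slack}(ii) gives a rule $\sigma$ from state $n$ with $J_n(\sigma)\le D$, $\EQ_n[\sigma]=d+u$ and $\ARL_n(\sigma)=a+v$, where $u\ge0$ and $v>0$. Let $G=\{L_1,\dots,L_{n-1}<c\}$. Choose $\eta_0>0$ so that $L_n$ falls in $I=[\eta_0,c)$ with positive probability. For small $\eta<\eta_0$, modify $\tau_h$ in two places. On $G\cap\{L_n<\eta\}$, continue with $\sigma$. On $G\cap\{L_n\in I\}$, stop at time $n$ with probability
\[
q=\frac{u\,\Qrob_0(L_n<\eta)}{d\,\Qrob_0(L_n\in I)}.
\]
The conditional delays up to time $n-1$ are unchanged, and the later ones are at most $D$. Since $\Qrob_0(L_n<\eta)\le\eta\,\Prob_0(L_n<\eta)$, the run length changes by
\begin{multline*}
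\Prob_0(G)\big[v\,\Prob_0(L_n<\eta)-qa\,\Prob_0(L_n\in I)\big]\\
=\Prob_0(G)\,\Prob_0(L_n<\eta)\,\big(v-O(\eta)\big).
\end{multline*}
This is positive for small $\eta$, contrary to Lemma~\ref{lem:slack}(i).
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:inverse}]
Put $Z_k=\log L_k$ and $W_k=\log S_k=W_{k-1}^++Z_k$. Write $d(a)$ for the common value of $d(x,e^a)$, and $F_x$ for the law of $Z_1$ under $\Qrob_x$. Fix a state $x_0$ and let $F=F_{x_0}$.

If $F$ were concentrated at $0$, then $d(a)=1+d(a)$ for $a>0$, which is impossible. Since $\int e^{-u}F(du)=1$, it follows that $F(0,\infty)>0$. A CUSUM with i.i.d.\ increments of law $F$ therefore has finite mean run length for every threshold.

For $a\le0$ we have $d(a)=1+F_x(-\infty,a)\,d(a)$. So the measures $F_x$ agree on $(-\infty,0)$. Let $(-\infty,c)$, with $c\ge0$, be the largest open half-line on which they all agree. We suppose $c<\infty$ and derive a contradiction.

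\emph{Step 1: the atoms at $c$ agree.} Let $\tau^+=\inf\{k\ge1:W_k>c\}$. By dominated convergence, $\EQ_x[\tau^+]=d(c+)$ for every $x$. From a level $s\in(0,c]$, an increment that does not stop $\tau^+$ is at most $c-s<c$, and such increments have the same law in every state. After a reset, the mean remaining time is $d(c+)$ in every state. Hence the mean remaining time from a level $s\le c$ is a finite function $v(s)\ge1$ of $s$ alone. The identity
\[
d(c+)=1+\int_{(-\infty,c)}v\,dF+F_x\{c\}\,v(c)
\]
shows that $F_x\{c\}$ does not depend on $x$. Also, $\tau_{e^a}\ge\tau^+$ for $a>c$, with strict inequality on $\{c<Z_1<a\}$. Therefore
\begin{equation}\label{eq:strip}
\sup_xF_x(c,a)\le d(a)-d(c+)\to0\quad\text{as }a\downarrow c.
\end{equation}

\emph{Step 2: comparison with an i.i.d.\ model.} For $\epsilon\in(0,1)$, let
\[
\Delta=\sup_x\ \sup_{c<a\le c+\epsilon}|F_x(c,a)-F(c,a)|.
\]
By continuity of measures, $\Delta$ also bounds the differences on intervals $(c,a]$ with $a<c+\epsilon$. Below, $o(1)$ denotes a quantity that vanishes as $\epsilon\to0$, uniformly in $x$ and in $a\in(c,c+\epsilon]$.

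Let $\omega(\epsilon)$ be the probability that a random walk $U_k$, with $U_0=0$ and step law $F$, visits $(0,\epsilon)\cup(-c-\epsilon,-c)$ before it leaves $[-c-1,c+1]$. The exit time is finite and the two open intervals shrink to the empty set. So $\omega(\epsilon)=o(1)$.

Fix $a\in(c,c+\epsilon]$. For $s<a$, let $w(s)$ be the mean run length from level $s$ of the CUSUM with threshold $a$ and i.i.d.\ increments of law $F$. Put $w(s)=0$ for $s\ge a$. The function $w$ is nonincreasing, and
\[
w(s)=1+\int w(s^++u)\,F(du),\qquad s<a.
\]
Choose $K$, independent of $a$ and $\epsilon$, with $w\le K$ and $d(a)\le K$. For $s\in[0,a)$, define
\[
e(x,s)=\int w(s+u)\,(F_x-F)(du).
\]
Only $u\in(c,a-s)$ contributes, so $e(x,s)=0$ for $s\ge\epsilon$. Writing the monotone integrand as a mixture of indicators of intervals with left endpoint $c$ gives $|e(x,s)|\le K\Delta$.

Let $N=\inf\{k\ge1:W_k\notin(0,a)\}$ and $\pi_x=\Qrob_x(W_N\ge a)$. Splitting at $N$ gives $\pi_xd(a)=\EQ_x[N]$, and in particular $\pi_x\ge1/K$. Up to time $N$, the process
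\[
k+w(W_k)-\sum_{j<k}e(X_j,W_j)
\]
is a $\Qrob_x$-martingale with bounded increments. Optional stopping yields
\begin{equation}\label{eq:dynkin}
\pi_x\big(d(a)-w(0)\big)=e(x,0)+R_x,
\end{equation}
where $R_x=\EQ_x\big[\sum_{1\le j<N}e(X_j,W_j)\big]$.

Only visits to $(0,\epsilon)$ contribute to $R_x$. Suppose that such a visit occurs before $N$ and that $Z_1\le c$. Then all increments up to the first visit are at most $c$, because a larger increment from a level at least $\epsilon$ ends the cycle. Such paths have the same probability as under $F$. So the probability of a visit is at most $F_x(c,a)+\omega(\epsilon)$, which is $o(1)$ by \eqref{eq:strip}. After the first visit, the mean remaining length of the cycle is at most $d(a)\le K$. Hence $|R_x|\le o(1)\Delta$.

Since $e(x_0,0)=0$, equation \eqref{eq:dynkin} at $x_0$ gives $|d(a)-w(0)|\le o(1)\Delta$. At a general $x$ it then gives
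\begin{equation}\label{eq:esmall}
|e(x,0)|\le o(1)\Delta .
\end{equation}

\emph{Step 3: the laws agree beyond $c$.} Run two i.i.d.\ CUSUMs with the same increments from levels $s$ and $s'$, where $c<s<s'<a$. They stop together or reset together, unless one of them leaves $(0,a)$ before the other. At that time either
\[
a-s'\le U_k<a-s\quad\text{or}\quad-s'<U_k\le-s .
\]
This has probability at most $\omega(\epsilon)$. So the oscillation of $w$ on $(c,a)$ is at most $K\omega(\epsilon)$. Applying the mixture bound to $w-w(a-)$ gives
\[
\big|e(x,0)-w(a-)\,(F_x-F)(c,a)\big|\le K\omega(\epsilon)\Delta .
\]
Since $w(a-)\ge1$, this and \eqref{eq:esmall} give $|(F_x-F)(c,a)|\le o(1)\Delta$. Taking suprema, $\Delta\le o(1)\Delta$. Thus $\Delta=0$ for small $\epsilon$, and the $F_x$ agree on $(-\infty,c+\epsilon)$. This contradicts the choice of $c$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:cusum}]
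By Theorem~\ref{thm:inverse}, it suffices to show that $d(x,h)$, which is finite by optimality, does not depend on $x$. In case (b) this is Lemma~\ref{lem:equalizer}(ii). In case (c) it follows from Lemma~\ref{lem:equalizer}(i) and connectedness with $c=\min(1,h)$.

In case (a), first let $h>1$. Since $\EP_n[L_1]=1$, we have $\Prob_n(L_1\le1)>0$. Lemma~\ref{lem:equalizer}(i) then gives $d(n,h)=d(n+1,h)$ for all $n$. An uninformative phase $n$ would give $d(n,h)=1+d(n+1,h)$, so every phase is informative.

Now let $h\le1$. If $d(n,h)>1$ for some $n$, then $\Prob_n(L_1<h)>0$, and the lemma gives $d(n+1,h)=d(n,h)>1$. Going around the cycle, all the delays agree. Otherwise they all equal $1$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:threshold}]
Start from phase $n$ and belief $p_0$. On $\cF_k$, the Bayesian law of the data has density $(1-p_0)\beta^k/(1-p_k)$ with respect to $\Prob_n$. Using $z^\tau=1-(1-z)\sum_{k<\tau}z^k$, the cost in \eqref{eq:relaxed} becomes
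\[
(1-p_0)\Big\{\lambda_f+\rho\,\EP_n\Big[\sum_{k<\tau}z^k(r_k-\lambda)\Big]\Big\}.
\]
Up to a positive factor, $H_n$ is therefore the cost of continuing minus the cost of stopping.

Each $r_k$ is affine and increasing in $r_0$, and $r-\lambda/(1-z)\le H_n(r,\lambda)\le r-\lambda$. So $H_n$ is finite and concave, and hence continuous on $(0,\infty)^2$. The term $k=0$ makes it strictly increasing in $r$ and strictly decreasing in $\lambda$. The properties of its root $b_n(\lambda)$ follow.

The costs in \eqref{eq:relaxed} are nonnegative, so a policy that always takes a minimizing action in the Bellman equation is optimal \cite[Sec.~III]{bgw}. If all the thresholds equal $b$, then $N_b$ attains $H_n(b,\lambda)=0$. This says $(b-\lambda)B_n(b)-A_n(b)=0$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:bayes}]
Under (i), $H_n$ does not depend on $n$, which gives (ii). Clearly (ii) implies (iii). Assume (iii).

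We use Titchmarsh's convolution theorem \cite{titchmarsh}, \cite[Thm.~4.3.3]{hormander} in the following form. Let $D$ be continuous on $(0,\infty)$, with support beginning at $t_0>0$. Let $\xi$ be a nonzero finite positive measure whose support is compact in $(0,\infty)$ and begins at $s_0$. Then the support of $t\mapsto\int D(t/s)\,\xi(ds)$ begins at $t_0s_0$. This is the usual statement after taking logarithms and cutting $D$ off beyond $2t_0$.

\emph{Step 1: comparing coefficients.} Fix $b$ and $\beta$. Regard \eqref{eq:A} and \eqref{eq:B} as power series in $z$, with bounded coefficients $A_{n,k}$ and $B_{n,k}$. By (iii) and \eqref{eq:index}, $A_nB_m=A_mB_n$ at infinitely many $z\in(0,\beta]$, and hence identically. We have $A_{n,0}=0$ and $B_{n,0}=1$. Comparing coefficients of $z^{k+1}$ gives the following.
\begin{quote}
$(*)$ If $A_{n,j}$ and $B_{n,j}$ do not depend on $n$ for $j\le k$, then neither does $A_{n,k+1}$.
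\end{quote}
With $\Pi_j(t)=\int(t-y)^+\mu_j(dy)$, the recursion \eqref{eq:rec} gives
\begin{multline}\label{eq:coef}
\beta A_{n,k+1}\\
=\EP_n\Big[(1+r_k)\,\Pi_{n+k+1}\Big(\frac{\beta b}{1+r_k}\Big);\,N_b>k\Big].
\end{multline}

For $k=0$, this shows that the $\Pi_j$ agree at $\beta b/(1+b)$, and so on all of $(0,1)$. Since $\Pi_j''=\mu_j$, the $\mu_j$ agree on $(0,1)$. Let $(0,t_0)$ be the largest open interval starting at $0$ on which they all agree, and let $\mu$ be their common restriction to it.

Suppose $t_0<\infty$. There are finitely many phases, so for some pair $i,i'$ the function $D=\Pi_i-\Pi_{i'}$ has support beginning exactly at $t_0\ge1$. Also $\mu(0,1)>0$, since otherwise every $\mu_j$, having mean one, would be concentrated at $1$. Let $\ell<1$ be the infimum of the support of $\mu$.

\emph{Step 2: the case $\ell=0$.} Fix $u>1+t_0$. For every $t\in(0,u-1)$ there are $b>0$ and $\beta\in(0,1)$ with
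\[
(1+b)/\beta=u,\qquad \beta b=t.
\]
Then $r_1=uL_1$ and $\{N_b>1\}=\{L_1<b/u\}$, where $b/u<1$. So $(*)$ applies with $k=1$. Subtracting \eqref{eq:coef} for the starting phases $i-2$ and $i'-2$ gives
\[
\int_{(0,1)}(1+uy)\,D\Big(\frac{t}{1+uy}\Big)\mu(dy)=0,\quad t<u-1.
\]
Here we have added the range $y\ge b/u$, on which the argument of $D$ is less than one and the integrand vanishes. The left side is the convolution of $D$ with a positive measure whose support begins at $1$. By Titchmarsh's theorem its support begins at $t_0<u-1$, a contradiction.

\emph{Step 3: the case $\ell>0$.} Choose $k\ge1$ with $\ell^{-(k-1)}\le t_0<\ell^{-k}$. We have $r_j\ge b(\ell/\beta)^j$. For $j\le k-1$, the inequality $r_{j+1}<b$ therefore forces
\[
L_{j+1}<\beta^{j+1}\ell^{-j}<t_0 .
\]
So, for each $j\le k$, the law of $(L_1,\dots,L_j)$ on $\{N_b>j\}$ is a restriction of $\mu^{\otimes j}$ that does not depend on the starting phase. Thus $(*)$ applies.

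Subtract \eqref{eq:coef} for the starting phases $i-k-1$ and $i'-k-1$, divide by $b$, and let $b\to\infty$. Since $r_j/b\downarrow\Lambda_j\beta^{-j}$, bounded convergence gives, for every $\beta\in(0,1)$,
\begin{equation}\label{eq:conv}
\int\Lambda_k\,D\Big(\frac{\beta^{k+1}}{\Lambda_k}\Big)\prod_{j=1}^k\mathbf{1}\{\Lambda_j<\beta^j\}\,d\mu^{\otimes k}=0 .
\end{equation}

Define $\beta_0$ by $\beta_0^{k+1}=t_0\ell^k$, so that $\ell<\beta_0<1$. Choose $\beta_1\in(\beta_0,1)$ with $\ell(\beta_1/\beta_0)^{k+1}<\beta_0$, and let $\beta<\beta_1$. The factor $D$ in \eqref{eq:conv} can be nonzero only if
\[
\Lambda_k<\ell^k(\beta/\beta_0)^{k+1}.
\]
As every $L_j\ge\ell$, this forces $\beta>\beta_0$ and $L_j<\beta_0$ for all $j\le k$. All the indicators then equal one, so they can be dropped.

The left side of \eqref{eq:conv} is now the convolution of $D$ with a positive measure whose support begins at $\ell^k$, evaluated at $\beta^{k+1}$. This convolution vanishes on $(0,\beta_1^{k+1})$. By Titchmarsh's theorem its support begins at $\beta_0^{k+1}$, a contradiction. Hence $t_0=\infty$, which is (i).
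\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:discrete}]
Sufficiency was shown in Section~\ref{sec:bayes}. For necessity, let $V\subset(0,\infty)$ be a countable set carrying every $\mu_j$. Here $z=\beta$.

\emph{Step 1: loops.} A word $w=(y_1,\dots,y_k)\in V^k$ acts on $r_0$ through \eqref{eq:rec} as an affine map with positive intercept and slope $\Lambda_k\beta^{-k}$, where $\Lambda_j=y_1\cdots y_j$. If the slope is less than one, the fixed point is
\[
\varphi(w)=-\frac{\sum_{j=0}^{k-1}\beta^j/\Lambda_j}{1-\beta^k/\Lambda_k}>0 .
\]
Otherwise put $\varphi(w)=\infty$. The map sends $b$ strictly below $b$ exactly when $b>\varphi(w)$.

As a rational function of $\beta$, the displayed expression has Taylor series $-\sum_{j\ge0}\beta^j/\Lambda_j$, where $w$ is now extended periodically. Words with different periodic extensions thus give different rational functions. We exclude the countably many $\beta$ at which two different such functions take the same value.

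Call $w$ a \emph{loop at $b$} if, from $r_0=b$, it gives $r_1,\dots,r_{k-1}<b$ and $r_k=b$. Two loops at $b$ have the same fixed point and hence the same periodic extension. One is then a prefix of the other, so they are equal. There is thus at most one loop at each $b$.

\emph{Step 2: a ratio common to all phases.} Assume the single-threshold property, and let $G$ be the common inverse of the functions $b_n$. Put
\[
C_n(b)=\sum_{k\ge0}\EP_n[\Lambda_k;\,N_b>k].
\]
Since $\Lambda_k\le\beta^k$ on $\{N_b>k\}$, we have $1\le C_n\le B_n\le1/\rho$. Changing $r_0$ from $b$ to $r$ changes $\beta^kr_k$ by $(r-b)\Lambda_k$. Using the stopping time $N_b$ in the definition of $H_n(r,G(r))=0$ therefore gives
\[
0\le(r-b)C_n(b)-\big(G(r)-G(b)\big)B_n(b).
\]
So $G$ is concave, and $C_n(b)/B_n(b)=G'(b)$ for all $n$ wherever $G$ is differentiable.

Next,
\[
\{N_b>k\}=\Big\{b>\max_{1\le j\le k}\varphi(L_1,\dots,L_j)\Big\},
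\]
and the maximum takes countably many values. So $B_n$ and $C_n$ are left-continuous, nondecreasing, pure jump functions with $B_n(0+)=1$. By left continuity, $\kappa(b)=C_n(b)/B_n(b)$ is independent of $n$ for every $b$. Also $\kappa\ge\rho$.

\emph{Step 3: the jumps.} The right limits at $b$ correspond to the rule that stops only when $r_k>b$. It differs from $N_b$ only if the data begin with a loop at $b$. So there is no jump at $b$ unless there is a loop $w$, of length $k$ say. Write $\Prob_n(w)=\prod_j\mu_{n+j}\{y_j\}$. Then
\begin{align}
B_n(b+)-B_n(b)&=\beta^k\,\Prob_n(w)\,B_{n+k}(b+),\label{eq:jump}\\
C_n(b+)-C_n(b)&=\Lambda_k\,\Prob_n(w)\,C_{n+k}(b+).\notag
\end{align}
Substituting $C_n=\kappa B_n$ and eliminating $\Prob_n(w)B_{n+k}(b+)$ gives
\[
\frac{B_n(b+)-B_n(b)}{B_n(b)}=\frac{\kappa(b)-\kappa(b+)}{\kappa(b+)\,(1-\Lambda_k\beta^{-k})}.
\]
The right side does not depend on $n$. The pure jump functions $\log B_n$ thus have the same jumps and the same initial value, so they coincide. By \eqref{eq:jump}, $\Prob_n(w)$ is independent of $n$ for every loop $w$.

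\emph{Step 4: reading off the laws.} A single letter $y<\beta$ is a loop, so the $\mu_j$ agree on $(0,\beta)$. If (ii) fails, some $y_0<\beta$ has the same positive mass in every phase.

Let $y\in V$ with $y\ge\beta$. Take $w=(y_0,\dots,y_0,y)$ of a length $k$ with $y_0^{k-1}y<\beta^k$. This word maps $\varphi(y_0)$ to a larger value, so $\varphi(w)>\varphi(y_0)$. From $r_0=\varphi(w)$, each of the first $k-1$ steps is therefore strictly downward, and $w$ is a loop. Hence $\mu_1\{y_0\}^{k-1}\mu_{n+k}\{y\}$ does not depend on $n$. This proves (i).
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:imitate}]
Let $v$ be the average of $\theta_1^2,\dots,\theta_T^2$, and put $\psi(n)=\sum_{j=1}^n(\theta_j^2-v)$. The function $\psi$ is periodic and not constant. Define
\[
t^n_k=\theta_{n+1}^2+\cdots+\theta_{n+k}^2=kv+\psi(n+k)-\psi(n).
\]
Let $m$ maximize $\psi$, and let $n$ be a minimizer with $\psi(n+1)>\psi(n)$. Then $t^m_k\le kv\le t^n_k$ for all $k$, and $t^m_1<t^n_1$.

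Let $M(t)=\exp(W(t)-t/2)$, where $W$ is a standard Brownian motion. Under $\Prob_n$, the sequence $(\Lambda_k)$ has the law of $(M(t^n_k))$, and similarly for $m$. By inserting independent Brownian bridges, an observer started in phase $n$ can construct, by time $k$, the path of $M$ on $[0,t^n_k]$ with $M(t^n_k)=\Lambda_k$. So
\[
\sigma=\inf\{k\ge1:M(t^m_k)\ge\beta^k\}
\]
is a stopping time for this observer, with the required law under $\Prob_n$. The event $\{\sigma>k\}$ is determined by $M$ on $[0,t^m_k]$. By the martingale property,
\begin{align*}
\Qrob_n(\sigma>k)&=\EP_n[M(t^n_k);\sigma>k]\\
&=\EP_n[M(t^m_k);\sigma>k]=\Qrob_m(\zeta_\beta>k).
\end{align*}
Finally, $\{M(t^m_1)\ge\beta,\ M(t^n_1)<\eta\}$ has positive probability because $0<t^m_1<t^n_1$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:gaussB}]
Here $z=\beta$. Let $\mathcal{B}$ be the set of $b>0$ such that, for some $\lambda$, $b_n(\lambda)=b$ for all $n$.

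\emph{Step 1: reduction to $\mathcal{B}$.} From $r_0=0$, the Bayes rule $\tau=\inf\{k:r_k\ge b_k(\lambda)\}$ has false alarm probability $\EP_0[\beta^\tau]$. This is continuous in $\lambda$, because the $r_k$, $k\ge1$, have continuous laws. It tends to $\beta$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. Given $\alpha\in(0,\beta)$, choose $\lambda$ for which it equals $\alpha$.

Suppose that a single threshold $b$ on $r_k$ solves \eqref{eq:constrained}. Its delay and false alarm probability are no larger than those of the Bayes rule, so it is also Bayes optimal for $\lambda$. Given the past, $r_k$ has a positive density on $(0,\infty)$. Lemma~\ref{lem:threshold} therefore forces $b_k(\lambda)=b$ for all $k\ge1$. So $b\in\mathcal{B}$, and $b$ determines $\alpha$. It remains to show that $\mathcal{B}$ is finite. By \eqref{eq:index}, the functions $\Gamma_n=A_n/B_n$ agree on $\mathcal{B}$.

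\emph{Step 2: small thresholds.} We have $1\le B_n\le1/\rho$ and
\[
\frac{\beta b}{2}\,\Prob_n\Big(L_1<\frac{\beta b}{2(1+b)}\Big)\le A_n(b)\le\frac{b}{\rho}\,\Prob_n(L_1<\beta b).
\]
Since $\log L_1$ is Gaussian with variance $\theta_{n+1}^2$,
\[
\log\Gamma_n(b)\sim-\frac{(\log b)^2}{2\theta_{n+1}^2}\quad\text{as }b\to0 .
\]
So two of the $\Gamma_n$ differ for all small $b$, and $\mathcal{B}$ is bounded away from zero.

\emph{Step 3: analyticity.} Put $s=1/b$. The ratio $u=r/b$ moves from $u$ to $(u+s)L/\beta$. Let $\phi_j$ be the $\mathcal{N}(-\theta_j^2/2,\theta_j^2)$ density. On $C[0,1]^T$, define
\[
(K_sv)_n(u)=\beta\int_{-\infty}^0v_{n+1}(e^y)\,\phi_{n+1}\Big(y-\log\frac{u+s}{\beta}\Big)dy.
\]
Translates of a Gaussian density form an entire $L^1$-valued function of the shift. So $K_s$ is holomorphic for $\operatorname{Re}s>0$. For real $s>0$ its norm is at most $\beta$.

The quantities $B_n(b)$ and $A_n(b)/b$ are the values at $u=1$ of $(I-K_s)^{-1}$ applied to the functions $1$ and $1-u$. Hence each $\Gamma_n$ is real analytic on $(0,\infty)$. By Step~2 they are not all identical, so $\mathcal{B}$ has no accumulation point in $(0,\infty)$.

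\emph{Step 4: large thresholds.} Suppose $b\to\infty$ along a sequence in $\mathcal{B}$. Along a subsequence, $\lambda/b\to\kappa\in[\rho,1]$. Define
\[
R_n(\tau)=\EQ_n[\tau]-\kappa\,\EP_n\Big[\sum_{k<\tau}\beta^k\Big].
\]
From $r_0=b$, we have $\beta^kr_k/b\to\Lambda_k$ in $L^1(\Prob_n)$. Dividing $H_n(b,\lambda)=0$ by $b$ gives $R_n(\tau)\ge0$ for bounded $\tau\ge1$. By monotone convergence this holds for all $\tau\ge1$. Also $\{N_b>k\}\uparrow\{\zeta_\beta>k\}$, and $N_b$ attains $H_n(b,\lambda)$. Dominated convergence gives $R_n(\zeta_\beta)=0$ in every phase.

Take $m$, $n$ and $\sigma$ from Lemma~\ref{lem:imitate}. Then $R_n(\sigma)=R_m(\zeta_\beta)=0$. The event $E=\{\sigma=1,L_1<\kappa\beta\}$ has positive probability, and
\[
R_n(\sigma+\mathbf{1}_E)=\EP_n[L_1-\kappa\beta;E]<0 .
\]
This is a contradiction. So $\mathcal{B}$ is bounded, and by Steps~2 and~3 it is finite.
\end{IEEEproof}

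\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:gaussM}]
A solution at a level $\gamma>1$ has average run length $\gamma$, as noted in the proof of Lemma~\ref{lem:slack}. So it suffices to show that the set $\mathcal{H}$ of thresholds $h$ for which $\tau_h$ is Lorden optimal from time $0$ is finite.

\emph{Step 1: bounded thresholds.} For $h\in\mathcal{H}$, Lemma~\ref{lem:equalizer}(ii) says that the $d(n,h)$ are all equal. Put $a=\log h$. For $a\le0$,
\[
d(n,h)=1+\Phi\Big(\frac{a}{|\theta_{n+1}|}-\frac{|\theta_{n+1}|}{2}\Big)\,d(n+1,h),
\]
where $\Phi$ is the standard normal distribution function. Fix $i,j$ with $|\theta_i|\ne|\theta_j|$. Equality of the delays forces $a=-|\theta_i\theta_j|/2$. So it holds for at most one $h<1$, and it fails at $h=1$.

For $a\ge0$, let $w_n(u)$ be the post-change mean run length from phase $n$ and logarithmic level $au$, where $u\in[0,1]$. Let $\chi_j$ be the $\mathcal{N}(\theta_j^2/2,\theta_j^2)$ density. Then $w=1+K_aw$ on $C[0,1]^T$, where
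\begin{multline*}
(K_aw)_n(u)=w_{n+1}(0)\int_{-\infty}^{-au}\chi_{n+1}(y)\,dy\\
+a\int_0^1w_{n+1}(y)\,\chi_{n+1}\big(a(y-u)\big)\,dy .
\end{multline*}
The operator $K_a$ is entire in $a$ and has norm less than one for real $a\ge0$. So $d(n,e^a)=w_n(0)$ extends analytically to a neighborhood of $[0,\infty)$. These functions are not all equal at $a=0$. Hence $\mathcal{H}$ has finitely many points in every bounded interval.

\emph{Step 2: a necessary condition at the threshold.} Let $h\in\mathcal{H}$ with $h>4$, and put $D=J_0(\tau_h)$. For $s\in[1,h]$, let $u_n(s)$ and $v_n(s)$ be the means under $\Prob_n$ and $\Qrob_n$ of the CUSUM run length started from $S_0=s$. These functions are continuous and decreasing, and $v_n(\sqrt h)<v_n(1)=D$. We claim that, for all phases $m,n$ and every $\sigma$ with $J_n(\sigma)\le D$,
\begin{equation}\label{eq:marginal}
\frac{\ARL_n(\sigma)}{\EQ_n[\sigma]}\le\frac{u_m(h)}{v_m(h)}.
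\end{equation}

Choose times $k,l\ge1$ with $k\equiv m$ and $l\equiv n$ modulo $T$. Let $I=(\sqrt h,h/2)$. For $0<\epsilon<\log2$, the events
\begin{align*}
E^-&=\{S_1,\dots,S_{k-1}\in I,\ he^{-\epsilon}<S_k<h\},\\
E^+&=\{S_1,\dots,S_{l-1}\in I,\ h\le S_l<he^{\epsilon}\}
\end{align*}
are disjoint and have positive probability. On $E^-$, stop at time $k$ with probability $q^-$. On $E^+$, continue after time $l$ with $\sigma$ with probability $q^+$. Choose small $q^\pm>0$ such that
\[
q^+\,\Qrob_0(E^+)\,\EQ_n[\sigma]=q^-\,\EQ_0[v_m(S_k);E^-].
\]
The conditional delay at time $0$ is unchanged. At times $1,\dots,l-1$ it can increase only on paths that have stayed in $I$, where it is at most $\max_jv_j(\sqrt h)+q^+D\le D$. So the modified rule has Lorden delay at most $D$. By Lemma~\ref{lem:slack}(i),
\[
q^+\,\Prob_0(E^+)\,\ARL_n(\sigma)\le q^-\,\EP_0[u_m(S_k);E^-].
\]
We have $\Lambda_k=S_k$ on $E^-$ and $\Lambda_l=S_l$ on $E^+$. Dividing the last two displays gives
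\[
\frac{\ARL_n(\sigma)}{\EQ_n[\sigma]}\le e^{2\epsilon}\,\frac{\EQ_0[u_m(S_k);E^-]}{\EQ_0[v_m(S_k);E^-]}.
\]
Letting $\epsilon\to0$ proves \eqref{eq:marginal}.

\emph{Step 3: estimates for large thresholds.} Suppose $h\to\infty$ along a sequence in $\mathcal{H}$. Put $\bar u=\max_nu_n(1)$ and $\bar I=\sum_{j=1}^T\theta_j^2/(2T)$. By \cite[Thms.~1 and~2]{bgw-minimax}, $\bar u\ge h$ and $D\ge(1-o(1))\log h/\bar I$. The elementary renewal theorem, applied at multiples of $T$, gives $v_n(\sqrt h)\le(\frac12+o(1))\log h/\bar I$. So, for large $h$ and all $n$,
\begin{equation}\label{eq:headQ}
v_n(\sqrt h)\le3D/4 .
\end{equation}

Under $\Prob_n$, an excursion from level $s$ ends in an alarm rather than a reset with probability at most $s/h$, by the maximal inequality for nonnegative martingales. After any reset, the next $T$ steps are all resets with probability at least $2^{-T}$. So the mean number of excursions before a reset in a phase attaining $\bar u$ is bounded. From level $\sqrt h$, such a reset therefore precedes the alarm with probability $1-O(h^{-1/2})$. Thus
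\begin{equation}\label{eq:headP}
u_n(\sqrt h)\ge(1-o(1))\,\bar u .
\end{equation}

From level $h$, the CUSUM stops no later than $\zeta_1$. It stops exactly at $\zeta_1$ unless $\Lambda_j\le1/h$ at an earlier time. The first fact gives $u_m(h)\le N+\Prob_m(\zeta_1>N)\,\bar u$ for every $N$. The second, with Fatou's lemma, gives $\liminf v_m(h)\ge\EQ_m[\zeta_1]$. Hence
\begin{equation}\label{eq:limratio}
\limsup\frac{u_m(h)}{\bar u\,v_m(h)}\le\frac{\Prob_m(\zeta_1=\infty)}{\EQ_m[\zeta_1]}=:c_m .
\end{equation}
In every phase, $\EQ_m[\zeta_1]<\infty$ because $\log\Lambda_k$ has positive drift under $\Qrob_m$. Also $\Prob_m(\zeta_1=\infty)\ge\EP_m[(1-L_1)^+]>0$ by the maximal inequality.

\emph{Step 4: the contradiction.} Let $\sigma$ be any stopping time with $\EQ_n[\sigma]<\infty$. Follow $\sigma$ up to time $N=\lfloor D/4\rfloor$. If it has not stopped by then, run the CUSUM from level $\sqrt h$.

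By \eqref{eq:headQ}, this rule has Lorden delay at most $D$. Its $\Qrob_n$-mean is at most $\EQ_n[\sigma]+D\,\Qrob_n(\sigma>N)$, which tends to $\EQ_n[\sigma]$. By \eqref{eq:headP}, its average run length is at least $(1-o(1))\,\bar u\,\Prob_n(\sigma=\infty)$. So \eqref{eq:marginal} and \eqref{eq:limratio} give
\begin{equation}\label{eq:limit}
\Prob_n(\sigma=\infty)\le c_m\,\EQ_n[\sigma]
\end{equation}
for all phases $m,n$ and all such $\sigma$.

Take $m$, $n$ and $\sigma$ from Lemma~\ref{lem:imitate} with $\beta=1$. Then \eqref{eq:limit} holds with equality. On $E=\{\sigma=1,L_1<\eta\}$, instead of stopping, run a fresh copy of $\zeta_1$ on the later observations. The left side of \eqref{eq:limit} increases by $\Prob_n(E)\,\Prob_{n+1}(\zeta_1=\infty)$. The right side increases by at most $c_m\,\eta\,\Prob_n(E)\,\EQ_{n+1}[\zeta_1]$. For small $\eta$ this violates \eqref{eq:limit}. So $\mathcal{H}$ is bounded, and by Step~1 it is finite.
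\end{IEEEproof}

\end{document}
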